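# Branch-and-Bound with a Fixed Branching Rule Is Simulated by One Linear Program of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branch-and-bound (BB) tree yields a polyhedral outer approximation of the feasible region, but different objectives explore different trees. We show that all these trees can be replaced by one compact linear program, provided that the rule for branching and cutting is efficiently computable and does not vary with the objective. Given such a rule, a node budget $s$, and a tolerance $\varepsilon$, we construct in polynomial time a relaxation that lies within $\varepsilon$ of the disjunctive hull of every tree with at most $s$ nodes that the rule can produce. Together, these trees may contain exponentially many nodes, and the construction explores none of them. A variant is exact whenever such a tree isolates the optimum with an inverse-polynomial margin. As a consequence, a polynomial-size linear program built from the constraints alone solves random packing problems with a fixed number of constraints exactly, with probability arbitrarily close to one. Finally, we show that exponential size is necessary if the branching variables may depend on the objective.

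**Keywords.** Branch-and-bound, disjunctive programming, extended formulations, reoptimization, tree codes.

## 1. Introduction

Branch-and-bound and extended formulations are two basic ways to strengthen a linear relaxation. An extended formulation is written once and serves all objectives. BB does new work for each objective, but only in the part of the search space where that objective requires it. Even with a fixed branching rule this seems to be a large advantage, since each objective selects its own small portion of an exponentially large tree.

Roland, Sugishita, Forel, Emine, Fukasawa, and Vidal [14] ask how the information in a BB tree can be kept in the form of a compact outer approximation, and they name reoptimization as an application. Their formulations describe one recorded tree and grow with its number of nodes. A new objective may need nodes that were never recorded. Storing every node that some objective needs can take exponential space, even if every individual solve is short.

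This paper shows that the exponential cost can be avoided. The branching rule itself can be compiled into a linear program of polynomial size. For all objectives at once, this program essentially matches every bound that BB reaches within a given node budget.

### 1.1. Contributions

1. We construct, in time polynomial in the description of the rule, in $s$, and in $1/\varepsilon$, an extended formulation of a polytope $R$ such that
$$F\subseteq R\subseteq \bigcap_{|T|\le s}\big(O(T)+\varepsilon[-1,1]^n\big).$$
Here $F$ is the feasible region, $T$ ranges over the partial trees of the rule, and $O(T)$ is the convex hull of the leaf relaxations of $T$ (Theorem 1). General disjunctions, local cuts, and infeasible leaves are allowed, and no condition number enters the bound.

2. We compare $R$ with the hierarchy of [14]. Up to the tolerance, it is contained in all four approximations of every such partial tree. It also implies the star tree inequalities of the complete tree, whatever the size of that tree (Corollary 1).

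3. For binary programs, we remove the error for every objective whose optimum is isolated by a small tree (Theorem 2). This gives polynomial-size relaxations that solve random multidimensional knapsack problems exactly (Corollary 2).

4. We show that the result fails exponentially when the objective may choose the branching variables, and that the dependence on $s$ is optimal up to its exponent (Theorem 3).

The exponents of our polynomials are large. The results concern the expressive power of linear programming and do not give a practical formulation.

### 1.2. Relevant literature

The hull of one explicit tree has a compact formulation by the theorem of Balas [2], and cuts from this hull are studied in [3, 14]. Applying that theorem to the complete tree gives exponential size. Cornuéjols and Dubey [5] compare BB with lift-and-project hierarchies. Level $k$ of the Sherali–Adams hierarchy [17] captures the variable-branching trees of height $k$, but a tree with $O(n)$ nodes can have height $n$. We are not aware of an earlier subexponential formulation with the property in Theorem 1.

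Fiorini, Huynh, and Weltge [8] strengthen a relaxation using a Boolean formula for the feasible set. A branching rule is a sequential computation, and it need not have a small formula. Hrubeš [9] obtains linear programs from general circuits, with a positive separation margin that may be exponentially small. The loss arises because errors in the usual gate-by-gate relaxation can double at every gate.

To prevent this growth, we use an idea from the no-signaling proofs of Kalai, Raz, and Rothblum [11]: the computation carries a redundant encoding of its own state. Kalai, Raz, and Regev [10] applied these proofs to linear programming, with a quasi-polynomial overhead. We obtain polynomial size from a hash family built on the tree codes of Schulman [16]. Our variables are local distributions in the style of [17]. The node relaxations are rescaled with the barycentric spanners of Awerbuch and Kleinberg [1], and a related maximum-volume rescaling appears in [15].

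The application to random instances uses estimates of Dyer and Frieze [7] and of Dey, Dubey, and Molinaro [6], who proved that BB solves these instances with polynomially many nodes. In the worst case, knapsack polytopes have exponential extension complexity [13].

### 1.3. Outline

Section 2 states the main result and relates it to [14]. Section 3 constructs the hash family, and Section 4 uses it to define and analyze $R$. Section 5 treats exactness, and Section 6 shows the limits of the simulation. Section 7 concludes. The appendices prove two auxiliary lemmas.

## 2. Branching Schemes and Their Outer Approximations

We first describe the class of branching rules. We then state the main theorem and derive its consequences for the approximations of [14].

### 2.1. Notation and Assumptions

Let $F\subseteq[0,1]^n$ be the feasible region of a bounded mixed-integer program, after scaling. We write $[E]$ for the indicator of a statement $E$. For a polytope $P$, we set
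$$K(P)=\{\lambda(1,x):\lambda\ge0,\ x\in P\}\cup\{0\}.$$

Nodes are binary strings. The root is the empty string $\emptyset$, and the children of $u$ are $u0$ and $u1$. A *branching scheme* of depth $D$ assigns a possibly empty polytope $P_u\subseteq[0,1]^n$ to each node of length at most $D$, such that
$$F\subseteq P_\emptyset,\qquad F\cap P_u\subseteq P_{u0}\cup P_{u1}\quad\text{for }|u|<D. \tag{1}$$
The scheme is given by one Boolean circuit for each depth, which maps $u$ to a rational inequality description of $P_u$. Its *size* $S$ is $n+D$ plus the total size of these circuits.

Any rule whose node relaxation can be computed from the branching path in polynomial time gives a scheme of polynomial size, up to any polynomial depth. Examples are a fixed variable order, and most-fractional or strong branching with respect to a reference objective. A branch that ends early is extended by repeating its polytope.

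A *partial tree* $T$ is a nonempty prefix-closed set of nodes that contains both children of a node or neither. With $L(T)$ denoting its leaves, its *disjunctive hull* is
$$O(T)=\operatorname{conv}\bigcup_{v\in L(T)}P_v.$$
A run of BB with objective $c$ produces a partial tree $T$ and proves the bound $\min_{x\in O(T)}c^\top x$. Node selection, pruning, and primal heuristics may depend on $c$ in any way. Only the polytopes $P_u$ are fixed.

### 2.2. The Main Result

**Theorem 1.** *Given a branching scheme of size $S$, an integer $s$, and $\varepsilon\in(0,1)$, one can construct in time $(Ss/\varepsilon)^{O(1)}$ an extended formulation of a polytope $R\subseteq[0,1]^n$ such that*
$$F\subseteq R\subseteq O(T)+\varepsilon[-1,1]^n$$
*for every partial tree $T$ with at most $s$ nodes.*

In particular, every objective $c$ satisfies
$$\min_{x\in R}c^\top x\ \ge\ \max_{|T|\le s}\ \min_{x\in O(T)}c^\top x-\varepsilon\|c\|_1 .$$
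Conversely, a bounded rational extended formulation is a scheme of depth zero in its own variable space. Hence compact formulations, and compact formulations followed by polynomially many BB nodes under a fixed rule, prove the same bounds up to inverse-polynomial error.

### 2.3. Relation to the Hierarchy

Consider the setting of [14]. A tree $G$ branches on binary variables, each at most once along a path, and carries monotone dual bounds $l_v$ for an objective $c^0$. Let $\mu$ be the smallest leaf bound. Suppose that $\mu$ is given and that circuits compute the branching variables and the bounds. Let $P_v$ consist of the points of $[0,1]^n$ that satisfy the branching decisions of $v$ and $(c^0)^\top x\ge\max\{l_v,\mu\}$.

For this scheme, $O(T)$ is contained in the disjunctive approximation of $T$, which is the strongest member of the hierarchy in [14]. Theorem 1 therefore applies to the whole hierarchy.

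For the star tree inequalities, the budget can be chosen independently of the size of $G$. Let $\Delta_v(x)$ be the minimum of $1$ and the $\ell_1$-distance from $x$ to the face of the cube fixed at $v$. For nodes with $l_{t_1}\ge\dots\ge l_{t_k}>\mu$, and with $l_{t_{k+1}}:=\mu$, these inequalities read
$$(c^0)^\top x\ge\mu+\sum_{j=1}^k(l_{t_j}-l_{t_{j+1}})\big(1-\Delta_{t_j}(x)\big). \tag{2}$$

**Corollary 1.** *For $s=n^2+n+1$, every point of $R$ satisfies every inequality (2) of $G$ up to an error of $\varepsilon\big(\|c^0\|_1+n(l_{t_1}-\mu)\big)$.*

*Proof.* Let $\bar x\in R$. Let $T$ be the partial tree whose internal nodes are the non-leaf nodes $v$ of $G$ with $\Delta_v(\bar x)<1$. At most one decision of such a node disagrees with a fixed nearest rounding of $\bar x$. There are thus at most $\ell+1$ of them at depth $\ell$, and $|T|\le s$.

Let $\psi(x)$ be the right-hand side of (2) with the terms for $t_j\notin T$ deleted. The deleted terms vanish at $\bar x$. Take $v\in L(T)$ and $x\in P_v$. Every node $t\in T$ outside the path to $v$ has $\Delta_t(x)=1$. Telescoping and monotonicity then give $\psi(x)\le\max\{l_v,\mu\}\le(c^0)^\top x$.

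Since $\psi$ is convex, the inequality $\psi(x)\le(c^0)^\top x$ holds on $O(T)$. The claim follows from Theorem 1, because $\psi$ is $n(l_{t_1}-\mu)$-Lipschitz in the maximum norm. ∎

## 3. A Hash Family for Local Measures

A disjunctive formulation has one block of variables per node. We will index the blocks by hash values instead. An ordinary hash family does not suffice, because a feasible point of a linear relaxation need not come from a probability distribution. It can therefore report a different collision for every hash function. This section constructs a family for which local consistency already makes collisions rare.

### 3.1. Local Measures

Let $N=2^h$ and let $w$ range over $\mathbb F_2^N$. A *view* is a subspace $V$ of linear forms in $w$. Its *cells* are the $2^{\dim V}$ classes of vectors on which all forms of $V$ agree. A function of $w$ is *$V$-measurable* if it is constant on each cell. Given a collection of *basic* views, we call a sum of at most four of them *admissible*.

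Let $Q$ be a polytope with coordinates $y$. A *local measure over $Q$* assigns a vector $X(V,Z)\in K(Q)$ to every cell $Z$ of every admissible view $V$, subject to two conditions.

- For each $V$, the first coordinates of the vectors $X(V,Z)$ sum to one.
- For any admissible $V,V'$ and any cell of $V\cap V'$, the vectors of the $V$-cells inside it have the same sum as those of the $V'$-cells inside it.

These are linear constraints. For a $V$-measurable real function $f$, we define
$$\big(\langle f\rangle,\langle fy\rangle\big)=\sum_Z f(Z)\,X(V,Z).$$
This does not depend on the choice of $V$. Indeed, a function that is measurable for both $V$ and $V'$ is invariant under translation by $V^\perp+V'^\perp$, so it is $(V\cap V')$-measurable.

On functions that are measurable for one common admissible view, both brackets are linear and $\langle\cdot\rangle$ is monotone. If $|y_k|\le M$ on $Q$, then
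$$|\langle fy_k\rangle|\le M\langle|f|\rangle. \tag{3}$$
Every pair $(\hat w,\hat y)\in\mathbb F_2^N\times Q$ defines a *point measure*, with $\langle f\rangle=f(\hat w)$ and $\langle fy\rangle=f(\hat w)\hat y$.

### 3.2. Definition of the Hash Family

We use a linear version of Schulman's tree codes [16]. A proof is given in Appendix A.

**Lemma 1.** *For every $q$, one can find in time $2^{O(q)}$ a linear map $\tau:(\mathbb F_2^2)^q\to(\mathbb F_2^{10})^q$ with the following properties.*

1. *The entry $\tau(a)_l$ depends only on $a_1,\dots,a_l$.*
2. *If $a_k$ is the first nonzero entry of $a$ and $k\le l\le q$, then at least half of $\tau(a)_k,\dots,\tau(a)_l$ are nonzero.*

Fix $\eta\in(0,1)$ and set $q=12h+4\lceil\log_2(1/\eta)\rceil$. A *seed* is a sequence $r=(r_1,\dots,r_{h+q})$ of vectors in $\mathbb F_2^{10}$. We write $\mathbb E_r$ for the average over all seeds.

Repeatedly halving $\{1,\dots,N\}$ gives *blocks*, and a block of level $j$ has $2^j$ elements. For each block $I$ we define a linear map $g^r_I:\mathbb F_2^N\to\mathbb F_2^q$. At level zero,
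$$g^r_{\{i\}}(w)=(w_i,0,\dots,0).$$
If $I$ has level $j\ge1$ and halves $I',I''$, we put $a_l=\big(g^r_{I'}(w)_l,\,g^r_{I''}(w)_l\big)$ and
$$g^r_I(w)_l=r_{j+l}\cdot\tau(a)_l,\qquad l=1,\dots,q. \tag{4}$$
By induction, digit $l$ at level $j$ depends on the seed only through $r_1,\dots,r_{j+l}$. Thus the vector $r_{j+l}$ in (4) is independent of the linear forms to which it is applied, although all levels share one short seed. We write $g^r$ for the map of the full block.

Let $w^{\le t}$ be $w$ with all coordinates after the first $t$ set to zero. For every seed $r$, block $I$, and $t\in\{0,\dots,N\}$, the digits of $g^r_I(w^{\le t})$ span a basic view. These include the view of each single coordinate $w_i$. There are $(N/\eta)^{O(1)}$ admissible views, and each has at most $2^{4q}=(N/\eta)^{O(1)}$ cells.

For $\alpha\in\{0,1\}^t$, padded with zeros when necessary, define
$$H^r_\alpha(w)=\big[g^r(w^{\le t})=g^r(\alpha)\big].$$
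We have $H^r_\emptyset=1$. By linearity of $g^r$, every bit $\beta$ satisfies
$$H^r_{\alpha\beta}\,[w_{t+1}=\beta]=H^r_\alpha\,[w_{t+1}=\beta]. \tag{5}$$

### 3.3. The Collision Bound

**Proposition 1.** *For every local measure, every $\alpha\in\{0,1\}^t$, and every $i\le t$,*
$$\mathbb E_r\big\langle H^r_\alpha\,[w_i\ne\alpha_i]\big\rangle\le\eta\,\big\langle[w_i\ne\alpha_i]\big\rangle\le\eta .$$

*Proof.* Put $d=w^{\le t}+\alpha$ and $e=[w_i\ne\alpha_i]$. Let $I_0\subset\dots\subset I_h$ be the blocks that contain $i$. Let $\kappa_j$ be the position of the first nonzero digit of $g^r_{I_j}(d)$, or $q+1$ if there is none. We show that this position advances slowly with $j$ by bounding
$$\Psi_j=\mathbb E_r\big\langle e\,2^{\kappa_j/4}\big\rangle .$$

*Step 1: an identity at one level.* Fix $j\ge1$. Let $a$ be the sequence of pairs in (4) for the block $I_j$, evaluated at $d$. Let $\sigma$ be the position of its first nonzero entry, or $q+1$ if there is none. Then $\sigma\le\kappa_{j-1}$ and $\sigma\le\kappa_j$. For a given seed, all functions in Steps 1 and 2 are determined by $w_i$ and the hashes of the two halves of $I_j$. They are therefore measurable for a common admissible view.

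Define
$$Y_l=\begin{cases}1,&\tau(a)_l=0,\\ 2\,[\,r_{j+l}\cdot\tau(a)_l=0\,],&\tau(a)_l\ne0.\end{cases}$$
Fix $k\le q$, and set $M_{k-1}=e\,[\sigma=k]$ and $M_l=M_{l-1}Y_l$ for $k\le l\le q$.

Take $l\ge k$ and fix $r_1,\dots,r_{j+l-1}$. This determines $a_1,\dots,a_l$ as functions of $w$, and hence also $M_{l-1}$ and $\tau(a)_l$. The function $M_l$ depends on the rest of the seed only through $r_{j+l}$. For every value of $r_{j+l}$, it is a function of $w_i,a_1,\dots,a_l$. All these functions are therefore measurable for one and the same admissible view.

For each $w$, the average of $Y_l$ over $r_{j+l}$ equals one. Linearity within this view gives $\mathbb E_r\langle M_l\rangle=\mathbb E_r\langle M_{l-1}\rangle$, and so
$$\mathbb E_r\langle M_l\rangle=\mathbb E_r\big\langle e\,[\sigma=k]\big\rangle. \tag{6}$$

*Step 2: growth of $\Psi_j$.* Let $0\le z\le q+1-k$. Suppose that $e=1$, $\sigma=k$, and $\kappa_j=k+z$. Then none of $Y_k,\dots,Y_{k+z-1}$ vanishes, and by Lemma 1 at least $z/2$ of them equal two. Hence $M_{k+z-1}\ge2^{z/2}$ in this case. Since $M_{k+z-1}$ is always nonnegative, (6) yields
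$$\mathbb E_r\big\langle e\,[\sigma=k]\,[\kappa_j=k+z]\big\rangle\le2^{-z/2}\,\mathbb E_r\big\langle e\,[\sigma=k]\big\rangle .$$
Multiply by $2^{(k+z)/4}$ and sum over $z$ and $k$. In the remaining case $\sigma=q+1$, we have $\kappa_j=\sigma$. Since $\sum_{z\ge0}2^{-z/4}<8$, we obtain
$$\Psi_j\le8\,\mathbb E_r\big\langle e\,2^{\sigma/4}\big\rangle\le8\,\Psi_{j-1}.$$

*Step 3: conclusion.* We have $\Psi_0=2^{1/4}\langle e\rangle$ and $H^r_\alpha=[\kappa_h=q+1]$. Therefore
$$\mathbb E_r\langle eH^r_\alpha\rangle\le2^{-(q+1)/4}\Psi_h\le8^h2^{-q/4}\langle e\rangle\le\eta\langle e\rangle .\qquad∎$$

## 4. A Polynomial-Size Outer Approximation

This section proves Theorem 1. We first rescale the node relaxations so that small constraint violations can be repaired. We then define $R$, and we show that each of its points induces an approximate flow on the complete tree.

### 4.1. Rescaling the Node Relaxations

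A point that almost satisfies the inequalities of $P_u$ may be far from $P_u$. The following lemma, proved in Appendix B, removes this difficulty.

**Lemma 2.** *Given a rational description of a polytope $P\subseteq[0,1]^n$, one can compute in polynomial time matrices $B$ and $C$, with $n+1$ columns and entries in $[0,1]$, such that the following statements hold.*

1. *For every $x\in P$, there is $\xi\in[-2,2]^{n+1}$ with $B\xi=(1,x)$ and $C\xi\ge0$.*
2. *If $\delta\ge0$ and $C\xi\ge-\delta\mathbf 1$, then $B(\xi+\delta\mathbf 1)\in K(P)$.*

We denote the matrices of $P_u$ by $B_u$ and $C_u$. After adding zero rows, all matrices $C_u$ have the same dimensions.

### 4.2. Definition and Validity of the Outer Approximation

Let $p$ be the smallest integer such that $\delta:=2(n+1)2^{-p}$ satisfies
$$2s(n+2)\delta\le\varepsilon/4. \tag{7}$$
For each depth $\ell$, we compose the circuit of the scheme with the algorithm of Lemma 2. This gives a circuit that maps $u\in\{0,1\}^\ell$ to $B_u$ and $C_u$, rounded down to multiples of $2^{-p}$.

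We list the wires of all these circuits as $w_1,\dots,w_N$. The gates for depth zero come first. Then, for $\ell=1,\dots,D$, we list the input $u_\ell$ followed by the gates for depth $\ell$. Let $N_\ell$ be the index of the last wire for depth $\ell$. Each gate is a function of at most two earlier wires, and we append constant gates so that $N$ is a power of two. Then $N=(Sp)^{O(1)}$.

A node $u$ of depth $\ell$ determines the values $\alpha(u)\in\{0,1\}^{N_\ell}$ of the first $N_\ell$ wires. Let $B^\ell(w)$ and $C^\ell(w)$ be the matrices read from the output wires for depth $\ell$. Each of their entries has the form $\sum_{k=0}^p2^{-k}w_{t_k}$ with $t_k\le N_\ell$, where bits are read as real numbers.

We use the hash family of Section 3 with the value $\eta$ defined by
$$s\big(6N+4(n+1)(n+2)\big)\eta=\varepsilon/4. \tag{8}$$
Let $Q$ be the box with coordinates $x\in[0,1]^n$ and $\xi^0,\dots,\xi^D\in[-2,2]^{n+1}$. We impose two families of linear constraints on a local measure over $Q$.

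First, every gate satisfies
$$\big\langle[\,w\text{ violates the gate}\,]\big\rangle=0. \tag{9}$$
Second, for every depth $\ell$, every seed $r$, and every indicator $H$ of a value of $g^r(w^{\le N_\ell})$,
$$\big\|\langle H\,(1,x)\rangle-\langle H\,B^\ell(w)\xi^\ell\rangle\big\|_\infty\le\delta,\qquad\langle H\,C^\ell(w)\xi^\ell\rangle\ge-\delta\mathbf 1. \tag{10}$$
The matrix products in (10) are expanded into terms $\langle Hw_t\,\xi^\ell_k\rangle$, each of which involves two basic views.

We define $R$ as the set of vectors $\langle x\rangle$ of the local measures that satisfy (9) and (10). It is a polytope in $[0,1]^n$, and its formulation can be written down in time $(Ss/\varepsilon)^{O(1)}$.

**Proposition 2.** *We have $F\subseteq R$.*

*Proof.* Let $x\in F$. By (1), there is a path to depth $D$ all of whose polytopes contain $x$. Let $w$ be the wire values for this path, and choose each $\xi^\ell$ by Lemma 2 for its node at depth $\ell$. The resulting point measure satisfies (9). It satisfies (10) because rounding changes each coordinate of $B_u\xi^\ell$ and $C_u\xi^\ell$ by at most $\delta$. ∎

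### 4.3. Strength of the Outer Approximation

Fix $\bar x\in R$ and a local measure that represents it. For a string $\alpha$ of wire values, put
$$y(\alpha)=\mathbb E_r\langle H^r_\alpha\,(1,x)\rangle .$$
Then $y(\emptyset)=(1,\bar x)$. For a node $u$, write $y_u=y(\alpha(u))$. The first coordinate of $y_u$ plays the role of the flow into $u$ in [14]. These exponentially many vectors are linear functions of the polynomially many variables of our formulation.

**Lemma 3.** *We have $\|(1,\bar x)-y_\emptyset\|_\infty\le3N\eta$. Moreover, every node $u$ with $|u|<D$ satisfies*
$$\|y_u-y_{u0}-y_{u1}\|_\infty\le6N\eta .$$

*Proof.* Let $\alpha\in\{0,1\}^t$. We distinguish two cases for wire $t+1$.

*Input wire.* By (5),
$$H^r_{\alpha0}+H^r_{\alpha1}-H^r_\alpha=H^r_{\alpha0}[w_{t+1}\ne0]+H^r_{\alpha1}[w_{t+1}\ne1].$$
Proposition 1 and (3) give $\|y(\alpha)-y(\alpha0)-y(\alpha1)\|_\infty\le2\eta$.

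*Gate.* Let the gate read wires $i,j\le t$, and let $\beta$ be its value on $\alpha$. For a gate with fewer inputs, omit the corresponding terms below. Pointwise,
$$H^r_\alpha[w_{t+1}\ne\beta]\le[\,w\text{ violates the gate}\,]+H^r_\alpha[w_i\ne\alpha_i]+H^r_\alpha[w_j\ne\alpha_j].$$
This inequality involves four basic views. By (9) and Proposition 1, we get $\mathbb E_r\langle H^r_\alpha[w_{t+1}\ne\beta]\rangle\le2\eta$. By (5),
$$H^r_\alpha-H^r_{\alpha\beta}=H^r_\alpha[w_{t+1}\ne\beta]-H^r_{\alpha\beta}[w_{t+1}\ne\beta].$$
Hence $\|y(\alpha)-y(\alpha\beta)\|_\infty\le3\eta$.

The string $\alpha(\emptyset)$ consists of at most $N$ gate values. The strings $\alpha(u0)$ and $\alpha(u1)$ extend $\alpha(u)$ by one input and at most $N-1$ gate values. Adding the errors proves both statements. ∎

**Lemma 4.** *Let $\delta'=2\delta+4(n+1)\eta$. For every node $u$, there is $\hat y_u\in K(P_u)$ with $\|\hat y_u-y_u\|_\infty\le(n+2)\delta'$.*

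*Proof.* Let $\ell=|u|$, $\alpha=\alpha(u)$, and $\bar\xi=\mathbb E_r\langle H^r_\alpha\xi^\ell\rangle$. By (3), $\|\bar\xi\|_\infty\le2$. For each wire $t\le N_\ell$, Proposition 1 and (3) give
$$\big|\mathbb E_r\langle H^r_\alpha w_t\,\xi^\ell_k\rangle-\alpha_t\bar\xi_k\big|\le2\eta .$$
The weights of the bits of a matrix entry sum to less than two. Thus $\mathbb E_r\langle H^r_\alpha B^\ell(w)\xi^\ell\rangle$ is within $4(n+1)\eta$ of $B^\ell(\alpha)\bar\xi$, which is within $\delta$ of $B_u\bar\xi$. The same holds for $C^\ell$. Averaging (10) with $H=H^r_\alpha$ over the seeds yields
$$\|y_u-B_u\bar\xi\|_\infty\le\delta',\qquad C_u\bar\xi\ge-\delta'\mathbf 1 .$$
By Lemma 2, $\hat y_u=B_u(\bar\xi+\delta'\mathbf 1)$ belongs to $K(P_u)$. Its distance from $B_u\bar\xi$ is at most $(n+1)\delta'$. ∎

*Proof of Theorem 1.* It remains to prove the second inclusion. Let $T$ have at most $s$ nodes. Apply Lemma 3 at the root and at the internal nodes of $T$, and Lemma 4 at its leaves. By (7) and (8),
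$$\Big\|(1,\bar x)-\sum_{v\in L(T)}\hat y_v\Big\|_\infty\le s\big(6N\eta+(n+2)\delta'\big)\le\varepsilon/2 .$$
The first coordinate $\zeta$ of the sum satisfies $|\zeta-1|\le\varepsilon/2$, so it is positive. Since $\hat y_v\in K(P_v)$, the sum equals $\zeta(1,x')$ for some $x'\in O(T)$. Finally,
$$\|\bar x-x'\|_\infty\le\|\bar x-\zeta x'\|_\infty+|\zeta-1|\le\varepsilon .\qquad∎$$

## 5. Exactness

The polytope $R$ may have fractional vertices that are slightly better than the integer optimum. We remove them for objectives with an isolated optimum, and we then apply the result to random instances.

### 5.1. Objectives with an Isolated Optimum

Let $F\subseteq\{0,1\}^n$, $c\ne0$, and $\gamma\in(0,1]$. A partial tree $T$ *isolates* $x^*\in F$ for $c$ with margin $\gamma$ if every leaf $v$ satisfies
$$P_v\subseteq\{x^*\}\qquad\text{or}\qquad\min_{x\in P_v}c^\top x\ge c^\top x^*+\gamma\|c\|_1 .$$

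**Theorem 2.** *Given a branching scheme of size $S$ for $F\subseteq\{0,1\}^n$, and given $s$ and $\gamma$, one can construct in time $(Ss/\gamma)^{O(1)}$ an extended formulation of a polytope $R^*\supseteq F$ with the following property. If a partial tree with at most $s$ nodes isolates $x^*$ for $c$ with margin $\gamma$, then $x^*$ is the unique minimizer of $c^\top x$ over $R^*$.*

*Proof.* Set $\varepsilon=\eta=\gamma/(4n)$, and let $R$ be the polytope of Theorem 1. Take a new hash family with parameter $\eta$ on $n$ bits, padded to a power of two. Consider the local measures over $Q=R$ that satisfy
$$\langle fx_i\rangle=\langle fw_i\rangle\qquad(i=1,\dots,n) \tag{11}$$
for every seed $r$ and every indicator $f$ of a value of $g^r(w^{\le n})$. Let $R^*$ be the set of their vectors $\langle x\rangle$. Homogenizing the formulation of $R$ describes $K(R)$, so the size is polynomial. Point measures with $w=x$ show that $F\subseteq R^*$.

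Now let $T$ isolate $x^*$, and normalize $\|c\|_1=1$.

*Step 1: distant points of $R$ are worse than $x^*$.* Write a point $x'\in O(T)$ as a convex combination of points of the leaf polytopes. The points other than $x^*$ have total weight at least $\|x'-x^*\|_\infty$, so $c^\top(x'-x^*)\ge\gamma\|x'-x^*\|_\infty$. By Theorem 1, every $x\in R$ then satisfies $c^\top(x-x^*)\ge\gamma\|x-x^*\|_\infty-2\varepsilon$. In particular,
$$x\in R,\quad\|x-x^*\|_1\ge1\qquad\Longrightarrow\qquad c^\top(x-x^*)\ge\frac{\gamma}{2n}. \tag{12}$$

*Step 2: the part whose hash differs from that of $x^*$.* Fix a local measure that represents $\bar x\in R^*$. Put $d_i=[w_i\ne x^*_i]$. For a seed $r$, let $H_t$ be the function $H^r_\alpha$ with $\alpha=(x^*_1,\dots,x^*_t)$, and let $H=H_n$. By (11),
$$\big|\langle f\,(x_i-x^*_i)\rangle\big|=\langle fd_i\rangle\qquad\text{for }f\in\{1,\,H,\,1-H\}. \tag{13}$$
By (5), $H_{t-1}-H_t\le d_t$ pointwise. We multiply by $1-H$, which gives an inequality on four basic views, apply $\langle\cdot\rangle$, and sum over $t$. The result is
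$$\langle1-H\rangle\le\sum_{t=1}^n\langle(1-H)d_t\rangle .$$
If $\langle1-H\rangle>0$, the point $\langle(1-H)x\rangle/\langle1-H\rangle$ belongs to $R$, and by (13) its $\ell_1$-distance from $x^*$ is at least one. Hence (12) gives
$$c^\top\langle(1-H)(x-x^*)\rangle\ge\frac{\gamma}{2n}\langle1-H\rangle .$$
If $\langle1-H\rangle=0$, both sides vanish.

*Step 3: conclusion.* Let $\theta=\|\bar x-x^*\|_\infty=\max_i\langle d_i\rangle$. Proposition 1 gives $\mathbb E_r\langle Hd_i\rangle\le\eta\theta$ for every $i$. Choosing an index that attains $\theta$, it also gives $\mathbb E_r\langle1-H\rangle\ge(1-\eta)\theta$. Splitting $1=(1-H)+H$ and using (13), we obtain
$$c^\top(\bar x-x^*)\ge\frac{\gamma}{2n}(1-\eta)\theta-\eta\theta\ge\frac{\gamma}{8n}\,\theta .$$
This is positive unless $\bar x=x^*$. ∎

### 5.2. Random Packing Problems

Fix $m$ and $\beta\in(0,1/2)^m$, and consider
$$\max\{c^\top x: Ax\le b,\ x\in\{0,1\}^n\},\qquad b=\beta n,$$
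where the entries of $A\in[0,1]^{m\times n}$ and $c\in[0,1]^n$ are independent and uniform. Let $\mathrm{IP}$ and $\mathrm{LP}$ be the optimal values of the problem and of its continuous relaxation. Put $\omega_0=(\log n)/n$. We use two known results.

- **(A)** ([7]; see [6, Theorem 2].) For every $\rho>0$ there is a constant $a$ such that, for large $n$, we have $\mathrm{LP}-\mathrm{IP}\le a(\log^2n)/n$ with probability at least $1-\rho/2$.
- **(B)** ([6, Theorem 4].) For $n\ge m+1$, the following holds with probability at least $1-1/n$. For all unit vectors $\nu\in\mathbb R^{m+1}$ and all $\omega\ge\omega_0$, at most $60(m+1)n\omega$ of the columns $(c_j,A^j)$ satisfy $|\nu^\top(c_j,A^j)|\le\omega$.

**Corollary 2.** *Fix $m$, $\beta$, and $\rho>0$. There is a polynomial-time algorithm that reads only $A$ and $b$ and outputs an extended formulation of a relaxation with the following property. For large $n$, with probability at least $1-\rho$, the integer optimum is the unique maximizer of $c^\top x$ over this relaxation.*

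*Proof.* Round $A$ down and $b$ up to multiples of $4^{-n}$. Let $P_u$ be the continuous relaxation of the rounded problem with the first $|u|$ variables fixed to $u$. We apply Theorem 2 to this scheme with $\gamma=n^{-3}$ and a polynomial budget $s$ determined below.

*Step 1: two likely events.* For a nonzero binary $x$, each coordinate of $Ax$ has density at most one. Rounding therefore creates a new feasible binary point with probability at most $m2^n(n+1)4^{-n}$.

Next we use the isolation argument of [12]. Suppose that the two best solutions differ in value by less than $n^{-2}$. Then, for some $j$, so do the best solutions with $x_j=0$ and with $x_j=1$. Given all other data, this confines $c_j$ to an interval of length $2n^{-2}$. The event thus has probability at most $2/n$.

For large $n$, with probability at least $1-\rho$, neither event occurs and the conclusions of (A) and (B) hold. We assume this from now on.

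*Step 2: few points have small reduced cost.* Let $\lambda\ge0$ be an optimal dual vector of the unrounded relaxation. Put $\bar c=c-A^\top\lambda$ and
$$\Lambda(x)=\sum_j\big(\max\{\bar c_j,0\}-\bar c_jx_j\big).$$
Duality gives $c^\top x=\mathrm{LP}-\Lambda(x)+\lambda^\top(Ax-b)$. Since $\lambda^\top b\le\mathrm{LP}\le n$, we have $\|\lambda\|_1=O(1)$. Hence, for large $n$,
$$c^\top x\le\mathrm{LP}-\Lambda(x)+n^{-2}\qquad\text{on }P_\emptyset. \tag{14}$$

Let $\Gamma=\mathrm{LP}-\mathrm{IP}+2n^{-2}$. Following [6], we count the set $U=\{x\in\{0,1\}^n:\Lambda(x)\le\Gamma\}$. The two values of $x_j$ contribute $0$ and $|\bar c_j|$ to $\Lambda$, so
$$|U|\le e^{\Gamma/\omega_0}\prod_j\big(1+e^{-|\bar c_j|/\omega_0}\big).$$
By (A), $\Gamma/\omega_0=O(\log n)$. Apply (B) in the direction of $(1,-\lambda)$, a vector of norm at least one. For each integer $k\ge1$, at most $60(m+1)k\log n$ indices satisfy $|\bar c_j|\le k\omega_0$. Thus $\sum_je^{-|\bar c_j|/\omega_0}=O(\log n)$, and $|U|\le n^{a'}$ for an integer $a'$ that depends only on $m$, $\beta$, and $\rho$. We take $s=2n^{a'+1}+1$.

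*Step 3: an isolating tree.* Let the internal nodes of $T$ be the proper prefixes of the points of $U$. Then $|T|\le s$. At a leaf of depth less than $n$, we have $\Lambda>\Gamma$ on the whole face, and (14) bounds the objective by $\mathrm{IP}-n^{-2}$. The polytope of a leaf of depth $n$ is empty or a single feasible point. By Step 1, such a point is either the optimum or worse by at least $n^{-2}$. Since $\|c\|_1\le n$, the tree isolates the optimum for $-c$ with margin $\gamma$. ∎

## 6. Limits of the Simulation

This section shows that the rule must be fixed and that the size must grow polynomially with the budget. Both statements follow from one example.

Let $F_k$ consist of the points $(x,X)$ with $x\in\{0,1\}^k$ and $X_{ij}=x_ix_j$ for $i<j$. Its standard relaxation in the unit cube is
$$\max\{0,x_i+x_j-1\}\le X_{ij}\le\min\{x_i,x_j\}.$$
For $J\subseteq\{1,\dots,k\}$, let
$$\varphi_J(x,X)=\sum_{i\in J}x_i-2\sum_{i,j\in J,\ i<j}X_{ij}.$$
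Braun, Fiorini, Pokutta, and Steurer [4] prove that every polytope that contains $F_k$ and satisfies $\varphi_J\le2$ for all $J$ has extension complexity $2^{\Omega(k)}$.

**Theorem 3.** *Let $\varepsilon=k^{-2}$. The following statements hold.*

1. *A polytope that contains $F_k$ and lies within $\varepsilon$ of the hull of every variable-branching tree with at most $2k+1$ nodes over the standard relaxation has extension complexity $2^{\Omega(k)}$.*
2. *There are schemes with $S$ and $1/\varepsilon$ polylogarithmic in $s$ for which every polytope as in Theorem 1 has extension complexity $s^{\Omega(1)}$.*

*Proof.* The coefficients of $\varphi_J$ have $\ell_1$-norm at most $k^2$. A point within $\varepsilon$ of a set on which $\varphi_J\le1$ therefore satisfies $\varphi_J\le2$.

*Statement 1.* Given $J$, branch on its variables in order, and continue only in the child where the variable is zero. At the last leaf, $\varphi_J=0$. At a leaf with $x_i=1$, the product variable of $i$ and $j$ equals $x_j$, so $\varphi_J\le1-\sum_{j\in J\setminus\{i\}}x_j\le1$. Thus $\varphi_J\le1$ on the hull of a tree with at most $2k+1$ nodes, and [4] applies.

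*Statement 2.* The scheme that branches on $x_1,\dots,x_k$ in order has size $k^{O(1)}$. Its complete tree has $s=2^{k+1}-1$ nodes and hull $\operatorname{conv}F_k$, on which every $\varphi_J$ is at most one. Again [4] applies. ∎

## 7. Conclusion

Under a fixed, efficiently computable branching rule, all partial BB trees of a given size are captured by one outer approximation of polynomial size, up to any inverse-polynomial error. For binary programs, a variant is exact whenever such a tree isolates the optimum with an inverse-polynomial margin. Thus node selection and pruning give BB at most a polynomial advantage over linear programming at this accuracy. Choosing the branching variables according to the objective can give an exponential advantage.

Two questions remain open. The first is whether the dependence on $1/\varepsilon$ in Theorem 1 can be made logarithmic, or removed, without a margin assumption. The second is whether the exponent can be reduced enough to make hashed disjunctive formulations useful in reoptimization.

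## Appendix A. Proof of Lemma 1

Choose $G_0,\dots,G_{q-1}\in\mathbb F_2^{10\times2}$ independently and uniformly, and put
$$\tau(a)_l=\sum_{k\le l}G_{l-k}a_k .$$
Property 1 holds by construction. By shift invariance, it suffices to check Property 2 when $a_1\ne0$.

In that case $\tau(a)_l$ is the sum of $G_{l-1}a_1$ and terms that involve only earlier matrices. Hence $\tau(a)_1,\dots,\tau(a)_l$ are independent and uniform. The probability that more than half of them vanish is at most $2^l2^{-5l}$. There are fewer than $4^l$ choices of $(a_1,\dots,a_l)$, so the total failure probability is at most $\sum_{l\ge1}4^{-l}<1$.

A suitable choice therefore exists. Testing all $2^{20q}$ choices on all $4^q$ inputs finds one. ∎

## Appendix B. Proof of Lemma 2

If $P$ is empty, take $B=0$ and $C=0$. Otherwise, write $P=\{x:Ax\ge b\}$, where the system includes $0\le x\le1$. Then $K(P)=\{(z,x):Ax\ge bz\}$.

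We compute a barycentric spanner as in [1]. By linear programming, find vertices $v_0,\dots,v_k$ of $P$ such that the vectors $(1,v_j)$ form a basis of the span of $K(P)$. Fix $k+1$ rows on which this basis has a nonzero minor. Whenever a vertex $v$ has a coordinate of absolute value greater than two in the current basis, replace the corresponding basis vector by $(1,v)$. Such a vertex can be found, or ruled out, with $2(k+1)$ linear programs.

Each replacement more than doubles the absolute value of the minor. This value is initially at least $2^{-\mathrm{poly}}$ in the input length, and it never exceeds $(n+1)!$. The procedure thus stops after polynomially many steps. At that point, every $(1,x)$ with $x\in P$ has coordinates in $[-2,2]$.

Let $B$ have the columns $(1,v_j)$, padded with zero columns. The matrix $(-b\mid A)B$ is nonnegative. Let $C$ be obtained from it by scaling each nonzero row to have sum one. Then $C\xi\ge0$ holds if and only if $B\xi\in K(P)$, which proves Statement 1. If $C\xi\ge-\delta\mathbf 1$, then $C(\xi+\delta\mathbf 1)\ge0$, because each row of $C$ is zero or sums to one. This proves Statement 2. ∎
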